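# On the Uncomputability of the Secrecy Capacity of the MIMO Wiretap Channel With a Limited Number of Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a sum power constraint alone, local optimization finds the secrecy capacity of a multiple-input multiple-output (MIMO) Gaussian wiretap channel (WTC). We study a transmitter with $n$ antennas that may use only $d<n$ linear streams per channel use. If the precoder may act on blocks of channel uses, we prove that *no algorithm can approximate the secrecy capacity* to within a small constant times $n$. Moreover, for one fixed large $n$, the capacity is not a computable function of the channel matrices. If one precoder is applied in every channel use, approximation to within a small constant times $n$ is NP-hard. These worst-case results hold for memoryless, degraded, nearly isotropic channels with one receiver, one eavesdropper and perfect channel knowledge, at every fixed rational ratio $d/n\in(0,1)$. The uncomputability proofs use the theorem MIP\*=RE. The order of the error is optimal, since one generalized eigenvalue decomposition gives a precoder within $d/e$ nats of capacity.

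## I. Introduction

The wiretap channel [1], [2] is the basic model of physical layer security. For the MIMO Gaussian WTC, the secrecy capacity is the maximum of a difference of two log-determinants over the transmit covariance [3]–[5]. This problem is non-convex in general, yet it is well behaved. It has a convex-concave reformulation that can be solved globally [6]. Mukherjee, Kumar, Jorswieck, Ottersten and Tran [7] proved that it has only one Karush–Kuhn–Tucker (KKT) point whenever the capacity is positive.

These results let the covariance have any rank. A large array usually has fewer radio-frequency chains than antennas, and secure precoders are often designed for a prescribed number $d$ of streams [8]. More generally, a linear space-time precoder maps $Nd$ symbols to $N$ channel uses [9], or a receiver retains a limited number of linear samples [10]. Without an eavesdropper such a limit causes no difficulty, because water-filling over the $d$ strongest eigenmodes is optimal.

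Thus secrecy alone is tractable, and so is a stream limit alone. We ask whether local methods, or any methods, can find the capacity when both are present. Our contributions are as follows.

- We prove that the stream-limited secrecy capacity with block precoding cannot be approximated by any algorithm to within a small constant per antenna. This concerns the operational capacity over all codes that obey the limit. It holds for degraded channels, for any fixed rational $d/n\in(0,1)$, and for an arbitrarily weak eavesdropper, with a constant that depends on these choices.
- We prove that this capacity is uncomputable already for one fixed, large number of antennas.
- For a single-use precoder we prove NP-hardness of approximation, again with a constant error per antenna. Unless P = NP, no polynomial-time method is globally optimal on all channels.
- We show that a closed-form precoder is within $1/e$ nat per stream of capacity on every channel.

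Undecidability is known for channels with memory [11] and for network coding [12]. A recent preprint [13] treats Gaussian networks with several senders, and also passes from covariances to projections. NP-hardness is known for multiuser power allocation [14] and for general quadratic functions of a projection [15]. To our knowledge, neither kind of result was known for the three-terminal Gaussian model considered here.

Our source of undecidability is MIP\*=RE [17], with bounded answers [18], [19], in the tracial form used in [20]. The intermediate objective (8) also arises in quantum embedding [16]. The reduction borrows the idea of perturbation gadgets [22] and that of separated quantum expanders [23]. Undecidability at a fixed size has a precedent in [24], for exact membership in a set of quantum correlations.

*Notation:* $X^\dagger$, $|X|$ and $\|X\|$ are the Hermitian transpose, determinant and spectral norm. We write $[X,Y]=XY-YX$ and $[x]_+=\max\{x,0\}$. The trace divided by the matrix size is $\tau(X)$, and $\|X\|_\tau^2=\tau(X^\dagger X)$. Projections are orthogonal. A *reflection* is a matrix $2P-I$ with $P$ a projection. An $m\times m$ matrix $K$ acts on $\mathbb C^m\otimes\mathbb C^N$ as $K\otimes I$. Rounding the eigenvalues of a Hermitian matrix gives a nearest projection, or a nearest reflection, in $\|\cdot\|_\tau$.

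## II. System Model and Secrecy Capacity Problem

Alice transmits $x\in\mathbb C^n$. Bob and Eve receive
$$y_b=Hx+z_b,\qquad y_e=Gx+z_e. \tag{1}$$
The noises are $\mathcal{CN}(0,I)$ and independent over time. The matrices $H,G$ are constant and known to all. Put $A=H^\dagger H$ and $B=G^\dagger G$.

Let $1\le d\le n$ be an integer. A code of length $N$ *uses $d$ streams* if all outputs of its stochastic encoder lie in one subspace of $\mathbb C^n\otimes\mathbb C^N$ of dimension at most $Nd$. This subspace is the range of the precoder and is part of the code. The expected energy is at most $NP_T$. The secrecy capacity is the supremum of the rates at which such codes make the error probability and the leakage per channel use tend to zero.

For a covariance $Q$ on $\mathbb C^n\otimes\mathbb C^N$, let $F(Q)=\ln|I+AQ|-\ln|I+BQ|$. Define
$$C_N=\frac1N\max\{F(Q)\mid Q\succeq0,\ \operatorname{tr}Q\le NP_T,\ \operatorname{rank}Q\le Nd\}, \tag{2}$$
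$$C_\infty=\sup_N C_N. \tag{3}$$
By [3]–[5], $C_1$ is the capacity when the same $n\times d$ precoder is applied in every channel use.

**Proposition 1.** The secrecy capacity with $d$ streams is $C_\infty$. The same is true if Alice is unrestricted but Bob must decode from $Nd$ linear measurements of his $N$ received vectors.

*Proof.* We use the following result of [2]–[5]. Under a sum power constraint, the secrecy capacity of a MIMO Gaussian WTC equals both the maximum of $I(u;y_b)-I(u;y_e)$ over Markov chains $u-x-(y_b,y_e)$ and the maximum of $F$.

Restrict $N$ uses of (1) to an input subspace of dimension at most $Nd$. This is a MIMO Gaussian WTC, and the largest capacity of such a channel is $NC_N$. Coding over many blocks achieves $C_N$. Conversely, take $u$ to be the message of a length-$N$ code. Fano's inequality and secrecy bound its rate by $C_N+o(1)$.

For the second statement, Bob may be assumed to apply a projection $\Pi$ of rank at most $Nd$. If $\operatorname{rank}Q\le Nd$, projecting onto the range of $HQ$ loses nothing. Conversely, replace any $Q=VV^\dagger$ by $V\Pi'V^\dagger$, where $\Pi'$ projects onto the row space of $\Pi HV$. Bob's term is unchanged, Eve's term and the power do not increase, and the rank becomes at most $Nd$. ∎

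## III. Uncomputability of (3)

Fix rationals $a>b>0$, $0<\rho<1$ and $0<\delta<(a-b)/2$. An instance is *admissible* if $H,G$ are real rational $n\times n$ matrices and
$$\|A-aI\|\le\delta,\qquad \|B-bI\|\le\delta,\qquad d=P_T=\rho n.$$
Then $A\succ B$. The channel is degraded, and without the rank constraint (2) would be a convex problem.

**Theorem 1.** There are $\gamma>0$ and an integer $n_0$, depending only on $a,b,\rho,\delta$, for which the following hold.

1. An algorithm maps each Turing machine to an admissible instance and a rational $R$ such that $C_\infty\ge R+\gamma n$ if the machine halts, and $C_\infty\le R$ otherwise.
2. Given an admissible instance and a rational $R$, it is NP-hard to distinguish $C_1\ge R+\gamma n$ from $C_1\le R$.
3. No algorithm takes an admissible instance with $n=n_0$ and a rational $\xi>0$ and always returns $C_\infty$ to within $\xi$.

Since $C_\infty\le(a+\delta)n$, the gaps in parts 1 and 2 are also constant relative gaps.

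We first show that the WTC simulates a class of quadratic problems at all block lengths at once. We then show that these problems are hard.

### A. Simulating a Quadratic Program

A *program* of length $L$ and size $m$ consists of signs $s_1,\dots,s_L$ and real rational $m\times m$ matrices $\Lambda=\Lambda^\dagger,K_1,\dots,K_L$ of norm at most one. Its objective is
$$q(X)=\tau(\Lambda X)+\sum_{l=1}^L s_l\,\tau(XK_lXK_l^\dagger). \tag{4}$$
Let $q_N$ be the maximum over reflections $X$ on $\mathbb C^m\otimes\mathbb C^N$, and let $q_\infty=\sup_Nq_N$.

**Lemma 1.** For each $L\ge1$ there is an integer $r$ with the following property. From a rational $\xi>0$ and a program of length $L$ and size $m$, one can compute an admissible instance with $n=rm$ and rationals $\theta_0$ and $\theta>0$ such that
$$\bigl|\,C_N/n-\theta_0-\theta q_N\,\bigr|\le\theta\xi\qquad(1\le N\le\infty). \tag{5}$$
For fixed $L$ and $\xi$, the number $\theta$ does not depend on the program, and the computation takes polynomial time.

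*Proof.* Let $\sigma>0$ be a small rational, $\eta=\sigma^4$ and $\epsilon=\sigma^{12}$. All implied constants depend only on $a,b,\rho,L$. In particular, they do not depend on $m$ or $N$.

Choose $r$ so that $\rho r$ is an integer and $4L\le\rho r\le r-4L$. Split $\mathbb C^n$ into $4L$ numbered blocks of size $m$ and one spare block. Define three matrices.

- $E$ is scalar on each block. Its values are $\pm1,\pm3,\dots,\pm(2L-1)$ on the odd blocks, $\pm2,\pm4,\dots,\pm2L$ on the even blocks, and $0$ on the spare block.
- $W$ is real antisymmetric. Its nonzero blocks above the diagonal are $W_{j,j+1}=I$ for $j<4L$, and $W_{1,j(l)}=\sigma K_l$. Here $j(l)=2l+2$ if $s_l=1$, and $j(l)=2l+1$ otherwise.
- $D$ equals $\sigma^2\Lambda$ on block 1 and vanishes elsewhere.

We also need the scalar functions
$$f(p)=\ln\frac{1+ap}{1+bp},\qquad t_c(p)=\frac{(1+c)p}{1+cp},\qquad u=t_a-t_b,$$
and $\psi(x)=f(1)+f'(1)x-f(1+x)$. On $[0,\infty)$ we have $f'>0$ and $f''<0$. The functions $t_a,t_b$ are bounded and Lipschitz there, and both fix $0$ and $1$. Also $u'(1)=(1+a)^{-1}-(1+b)^{-1}\ne0$. Put
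$$\beta=\frac{u'(1)}{\psi''(0)},\qquad \kappa=\frac{u'(1)^2}{2\psi''(0)}>0,\qquad \Gamma=\eta[E,W]+\eta^2D.$$
The channel is given by the real symmetric matrices
$$A=aI+(1+a)\bigl(\epsilon E+\kappa\epsilon^2(\Gamma-E^2)\bigr),\qquad B=bI+(1+b)\epsilon E. \tag{6}$$

*Step 1: from covariances to projections.* Let $Q$ be feasible in (2), and let $T_c=t_c(Q)$. Factor $I+aQ$ out of $I+AQ$, and $I+bQ$ out of $I+BQ$. Since $T_a,T_b$ are bounded, expanding the remaining logarithms gives, uniformly in $Q$,
$$\frac{F(Q)}{nN}=\tau(f(Q))+\epsilon\,\tau(E\,u(Q))+\epsilon^2g(Q)+O(\epsilon^3),$$
$$g(Q)=\kappa\,\tau((\Gamma-E^2)T_a)-\tfrac12\tau(ET_aET_a)+\tfrac12\tau(ET_bET_b).$$

Choose $Nd$ orthonormal eigenvectors $v_i$ of $Q$ whose span contains its range. Let $P$ project onto this span. Write the eigenvalues as $1+x_i$, and put $y_i=v_i^\dagger Ev_i$. The trace norms of $T_a-P$ and $T_b-P$ are $O(\sum_i|x_i|)$, and $g(P)=\kappa\tau((\Gamma-E^2)P)$. Hence
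$$\begin{aligned}\frac{F(Q)}{nN}={}&\rho f(1)+\kappa\epsilon^2\tau((\Gamma-E^2)P)+\frac{f'(1)}{nN}\sum_ix_i\\&+\frac1{nN}\sum_i\bigl[-\psi(x_i)+\epsilon y_iu(1+x_i)+O(\epsilon^2|x_i|)\bigr]+O(\epsilon^3).\end{aligned}\tag{7}$$

The power constraint gives $\sum_ix_i\le0$. For some $c>0$ we have $\psi(x)\ge c\min\{|x|,x^2\}$, while $u(1+x)=O(|x|)$. Thus, for small $\epsilon$, a bracket in (7) is non-positive unless $x_i=O(\epsilon)$. In that range it equals
$$-\tfrac12\psi''(0)x_i^2+\epsilon u'(1)y_ix_i+O(\epsilon^3).$$
In both cases it is at most $\kappa\epsilon^2y_i^2+O(\epsilon^3)$.

Now $\sum_iy_i^2\le\operatorname{tr}(EPEP)$, and $\tau(E^2P)-\tau(EPEP)=\frac12\|[P,E]\|_\tau^2$. Define
$$\Theta(P)=\tau(\Gamma P)-\tfrac12\|[P,E]\|_\tau^2. \tag{8}$$
We have shown that
$$\frac{F(Q)}{nN}\le\rho f(1)+\kappa\epsilon^2\Theta(P)+O(\epsilon^3). \tag{9}$$

Conversely, let $P$ be any projection of rank $Nd$, and put $\bar y=\tau(EP)/\rho$. For small $\epsilon$, the covariance $Q=P+\epsilon\beta(PEP-\bar yP)$ is feasible. Here the $y_i$ are the eigenvalues of $PEP$ on the range of $P$, and $x_i=\epsilon\beta(y_i-\bar y)$. Substitution in (7) gives
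$$\frac{F(Q)}{nN}=\rho f(1)+\kappa\epsilon^2\bigl(\Theta(P)-\tau(EP)^2/\rho\bigr)+O(\epsilon^3). \tag{10}$$

*Step 2: to projections that commute with $E$.* Write $Z^P=PZ(I-P)+(I-P)ZP$, and let $Y=[P,E]$. Then
$$Y^P=Y,\qquad \|W^P\|_\tau=\|[W,P]\|_\tau,\qquad \tau([E,W]P)=\tau(WY).$$
Since $W$ and $Y$ are anti-Hermitian, completing the square yields
$$\Theta(P)=\eta^2J(P)-\tfrac12\|Y+\eta W^P\|_\tau^2,\qquad J(P)=\tfrac12\|[W,P]\|_\tau^2+\tau(DP). \tag{11}$$

Let $J_N$ be the maximum of $J$ over block-diagonal projections of any rank. The values of $E$ on different blocks differ by at least one, so $P$ is within $\|Y\|_\tau$ of its block-diagonal part. Rounding that part gives a block-diagonal projection within $2\|Y\|_\tau$ of $P$. On projections, $J$ is $O(1)$-Lipschitz in $\|\cdot\|_\tau$. With $z=\|Y+\eta W^P\|_\tau$, we obtain
$$\Theta(P)\le\eta^2J_N+O(\eta^2)(z+\eta)-z^2/2\le\eta^2J_N+O(\eta^3). \tag{12}$$

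Conversely, let $P_0$ be a block-diagonal projection. Divide each nonzero block $W_{ij}$ by the difference of the corresponding values of $E$. This gives a Hermitian $Z$ with $[E,Z]=W$ and $\|Z\|=O(1)$. The projection
$$P=e^{\eta[Z,P_0]}P_0\,e^{-\eta[Z,P_0]}=P_0+\eta Z^{P_0}+O(\eta^2)$$
has the same rank as $P_0$. Since $E$ commutes with $P_0$, we have $Y=-\eta W^{P_0}+O(\eta^2)$ and $\tau(EZ^{P_0})=0$. By (11),
$$\Theta(P)=\eta^2J(P_0)+O(\eta^3),\qquad \tau(EP)=\tau(EP_0)+O(\eta^2). \tag{13}$$

*Step 3: to the program.* Write the numbered blocks of $P_0$ as $P_j=(I+X_j)/2$. For every $K$,
$$\|KP_j-P_iK\|_\tau^2=\tfrac12\|K\|_\tau^2-\tfrac12\tau(X_iKX_jK^\dagger).$$
With $\Delta^2=\sum_{j<4L}\|X_j+X_{j+1}\|_\tau^2$, it follows that
$$rJ(P_0)=j_0-\frac{\Delta^2}4+\frac{\sigma^2}2\Bigl[\tau(\Lambda X_1)-\sum_l\tau(X_1K_lX_{j(l)}K_l^\dagger)\Bigr],$$
where $j_0=4L-1+\frac{\sigma^2}2\bigl(\tau(\Lambda)+\sum_l\|K_l\|_\tau^2\bigr)$.

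Each $X_j$ is within $O(\Delta)$ of $(-1)^{j-1}X_1$. The bracket is therefore $q(X_1)+O(\Delta)$. Maximizing over $\Delta$ gives
$$rJ_N\le j_0+\tfrac12\sigma^2q_N+O(\sigma^4).$$

For the reverse bound, take $X_j=(-1)^{j-1}X$ with $X$ optimal in (4). Then $rJ(P_0)=j_0+\frac12\sigma^2q_N$. The values of $E$ sum to zero over the odd blocks and over the even blocks, so $\tau(EP_0)=0$. By the choice of $r$, the spare block can bring the rank to exactly $Nd$. This changes neither $J(P_0)$ nor $\tau(EP_0)$.

Combining these bounds with (9), (10), (12) and (13), we get
$$\frac{C_N}n=\rho f(1)+\frac{\kappa\sigma^{32}j_0}r+\theta q_N+O(\sigma^{36}),\qquad \theta=\frac{\kappa\sigma^{34}}{2r}.$$

Finally, take rational $H,G$ within $O(\sigma^{36})$ of $A^{1/2},B^{1/2}$, using a truncated binomial series. The function $\ln|I+AQ|$ is $(\operatorname{tr}Q)$-Lipschitz in $A\succeq0$, so this adds only $O(\sigma^{36})$ to the error. Round the constant term to a rational $\theta_0$ with the same accuracy. For $\sigma$ small enough in terms of $\xi$ and $\delta$, the instance is admissible and (5) holds for all finite $N$. Taking suprema gives the case $N=\infty$. ∎

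### B. A Constant Gap per Antenna

A *game with $k$ answers* consists of a finite set of questions, a rational distribution $\pi$ on pairs of questions, and a set $\mathcal L$ of losing tuples $(x,y,i,j)$ with $1\le i,j\le k$. For projections $P_{x,i}$ of a common size, put
$$\operatorname{loss}(P)=\sum_{(x,y,i,j)\in\mathcal L}\pi(x,y)\,\tau(P_{x,i}P_{y,j}).$$
The family is a *strategy* if $\sum_iP_{x,i}=I$ for every $x$. One minus the infimum of the loss over strategies of all sizes is the synchronous quantum value of the game [20].

**Fact 1** ([17], with bounded answers by [18]; see also [19] and [21, Sec. 1]). There are constants $k$ and $\delta_0>0$, and an algorithm that maps each Turing machine to a game with $k$ answers, with the following property. The infimum of the loss over strategies is $0$ if the machine halts, and at least $\delta_0$ otherwise.

Let $\mu$ be the average of the two marginals of $\pi$, and define
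$$\Psi(P)=\operatorname{loss}(P)+\sum_x\mu(x)\Bigl\|I-\sum_iP_{x,i}\Bigr\|_\tau^2.$$

**Lemma 2.** There is a constant $\delta_1>0$ such that, for the games of Fact 1, the infimum of $\Psi$ over all families of projections is $0$ if the machine halts, and at least $\delta_1$ otherwise.

The proof is a standard rounding argument and is given in the Appendix.

A *spin system* is a function of $\nu$ reflections of the form
$$\Phi=\sum_vh_v\,\tau(X_v)-\sum_{u<v}w_{uv}\,\tau(X_uX_v).$$
Its coefficients are rational, with $w_{uv}=w_{vu}\ge0$ and $\sum_v|h_v|+\sum_{u<v}w_{uv}\le1$. Let $\Phi_N$ be its maximum over $N\times N$ reflections, and let $\Phi_\infty=\sup_N\Phi_N$.

Each squared norm in $\Psi$ equals $1-\sum_i\tau(P_{x,i})+\sum_{i\ne j}\tau(P_{x,i}P_{x,j})$. Thus all products in $\Psi$ have non-negative coefficients, and the non-constant coefficients have total magnitude at most $2k^2$. Substituting $P_{x,i}=(I+X_{x,i})/2$ gives
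$$\Psi=\text{constant}-2k^2\Phi \tag{14}$$
for a spin system $\Phi$ and a rational constant.

To retain a constant gap in Lemma 1, we must express arbitrarily many spins by a program of bounded length. We use Kazhdan's property (T) for $SL_3(\mathbb Z)$. This group is generated by an elementary transvection $g_1$ and the cyclic permutation $g_2$, since conjugates and commutators of these give all elementary transvections.

**Fact 2** ([25]). There is a constant $c$ such that, in every unitary representation of $SL_3(\mathbb Z)$, each vector $v$ is within $c\max_i\|g_iv-v\|$ of the subspace of invariant vectors.

**Lemma 3.** Let $0<\omega\le1/2$ be rational. From a spin system one can compute a program of length 3 and rationals $c_0$ and $c_1\ge2/21$ such that
$$q_N=c_0+c_1\omega^2\Phi_N+O(\omega^4)\qquad(1\le N\le\infty),$$
with an absolute implied constant. For fixed $\omega$, the time is polynomial in $\nu$ and the common denominator of the coefficients.

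*Proof.* Put $m_v=1/\nu+|h_v|+\sum_{u\ne v}w_{uv}$, so that $1\le\sum_vm_v\le3$. Let $M$ be the least multiple of the common denominator with $M\ge c_2\nu^5/\omega^4$, where $c_2$ is a large absolute constant. By the prime number theorem, we can choose distinct primes $p_v\in[\sqrt{Mm_v},2\sqrt{Mm_v}]$.

Let $\Omega_v$ be the point set of the projective plane over $\mathbb F_{p_v}$. Its size $p_v^2+p_v+1$ lies between $Mm_v$ and $7Mm_v$. The disjoint union $\Omega$ therefore has size $m\in[M,21M]$. Define the following matrices on $\mathbb C^\Omega$.

- $U_1,U_2$ are the permutation matrices of $g_1,g_2$, acting on each $\Omega_v$ by reduction modulo $p_v$.
- $\Pi$ is the matrix of a product of disjoint transpositions. For each $u<v$, exactly $Mw_{uv}$ of them join $\Omega_u$ to $\Omega_v$, and there are no others.
- $\Lambda'$ is diagonal, with value $2Mh_v/|\Omega_v|$ on $\Omega_v$. Thus $\|\Lambda'\|\le2$.

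The program is
$$q(X)=\sum_{i=1}^2\tau(XU_iXU_i^\dagger)+\omega^2\bigl[\tau(\Lambda'X)-\tau(X\Pi X\Pi)\bigr]. \tag{15}$$
For $\hat X=\bigoplus_vI_{\Omega_v}\otimes X_v$, direct evaluation gives $q(\hat X)=c_0+c_1\omega^2\Phi$, with $c_0=2-\omega^2\tau(\Pi)$ and $c_1=2M/m$. This proves the lower bound.

Now let $X$ be any reflection, and put $\Delta^2=\sum_i\|U_iXU_i^\dagger-X\|_\tau^2$. The first sum in (15) is $2-\Delta^2/2$. Apply Fact 2 to the action by conjugation. It shows that $X$ is within $O(\Delta)$ of its average over the finite group generated by $U_1,U_2$. Rounding this Hermitian average gives an invariant reflection $X'$ within $O(\Delta)$ of $X$.

The group acts doubly transitively on each $\Omega_v$. Hence the functions on $\Omega_v$ with zero sum form an irreducible representation of dimension $p_v^2+p_v$. These dimensions are distinct and exceed one. The complement of these subspaces has dimension $\nu$ and carries the trivial action.

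By Schur's lemma, $X'$ acts as $I\otimes X_v$ on the $v$th irreducible part, for some $N\times N$ reflection $X_v$. For the corresponding $\hat X$,
$$\|X'-\hat X\|_\tau\le2\sqrt{\nu/m}=O(\omega^2).$$
The bracket in (15) is $O(1)$-Lipschitz on reflections. Therefore
$$q(X)\le q(\hat X)-\Delta^2/2+O(\omega^2)(\Delta+\omega^2)\le c_0+c_1\omega^2\Phi_N+O(\omega^4).\qquad∎$$

*Proof of Theorem 1, parts 1 and 2.* By Lemma 2 and (14), each Turing machine yields a spin system and a rational $t$ such that $\Phi_\infty\ge t+\delta_2$ if it halts, and $\Phi_\infty\le t$ otherwise. Here $\delta_2>0$ is a constant.

For part 2, take a graph, set $h_v=0$, and give its edges equal weights of total one. Then $(1+\Phi_1)/2$ is the largest fraction of edges in a cut. Max-Cut is NP-hard with a constant gap [26]. After decreasing $\delta_2$ if needed, it is therefore NP-hard to distinguish $\Phi_1\ge t+\delta_2$ from $\Phi_1\le t$.

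Apply Lemma 3 with a sufficiently small constant $\omega$. The resulting gap in $q_\infty$, or in $q_1$, is at least $\delta_3=\omega^2\delta_2/21$. Now apply Lemma 1 with $L=3$ and a fixed rational $\xi\le\delta_3/4$. The gap in $C_\infty/n$, or in $C_1/n$, is at least $\gamma=\theta\delta_3/2$. The rational threshold is carried along by the same affine maps. For Max-Cut every step takes polynomial time. ∎

### C. A Fixed Number of Antennas

We now store an entire game in the digits of one coefficient.

**Lemma 4.** There are absolute constants $L_0,m_0$, and an algorithm that maps each Turing machine to a rational $t$ and a program of length $L_0$ and size $m_0$, such that $q_\infty=t$ if the machine halts and $q_\infty<t$ otherwise.

*Proof.* Given a sequence of matrix sizes, let $\mathcal U$ be the unital C\*-algebra of norm-bounded matrix sequences, modulo those that tend to zero in $\|\cdot\|_\tau$. Polynomial equations whose residuals tend to zero along a bounded sequence hold exactly in $\mathcal U$. Every projection in $\mathcal U$ is represented by a sequence of projections, obtained by rounding a Hermitian representative.

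*Step 1: a system with coefficients 0 and 1.* Take the game of Fact 1. For each question write $\sum_iP_{x,i}=I$. For each losing tuple with $\pi(x,y)>0$, write $P_{x,i}+P_{y,j}+P'=I$ with a new unknown projection $P'$. If an unknown $P$ occurs twice in an equation, replace one occurrence by a copy $P_1$, tied to it by $P+P_2=P_1+P_2=I$. Repeating equations or adding unused unknowns gives a square system
$$\sum_{v=0}^{p-1}t_{uv}P_v=I\quad(0\le u<p),\qquad t_{uv}\in\{0,1\}. \tag{16}$$

Projections that sum to $I$ are mutually orthogonal, and $\tau(PP')=\|PP'\|_\tau^2$. Strategies with loss tending to zero thus give a solution of (16) in some $\mathcal U$. Conversely, a solution in $\mathcal U$ gives $\inf\Psi=0$. By Lemma 2, (16) has a solution in projections of some $\mathcal U$ exactly when the machine halts.

*Step 2: a system with nine unknowns.* Let $\alpha=\sum_{u,v}3^{-(pu+v)}t_{uv}$. The unknowns are $Y_1,Y_2,S_1,S_2,T,P,F_1,F_2,F_3$. Write $Z_i=I-S_iS_i^\dagger$ and $Z_i'=I-S_i^\dagger S_i$. We impose the following relations.

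- (R1) For $i=1,2$: $Y_i=Y_i^\dagger$, $[Y_i,S_i]=S_i$, $Y_iZ_i=0$ and $Y_iZ_i'=(p-1)Z_i'$. Also, $S_1$ commutes with $S_2$ and $S_2^\dagger$.
- (R2) $T$ and $P$ are Hermitian idempotents, and $[P,S_1]=0$. Each of $T,P,F_1,F_2,F_3$ commutes with $Y_1$ and $Y_2$.
- (R3) $F_1=T+\frac13S_2^\dagger F_1S_2$, $\ F_2=F_1+3^{-p}S_1^\dagger F_2S_1$, and $(F_2-\alpha I)Z_1Z_2=0$.
- (R4) $F_3=TP+S_2^\dagger F_3S_2$ and $(F_3-I)Z_2=0$.

Only the coefficients $p-1$, $3^{-p}$ and $\alpha$ depend on the machine.

Suppose these relations hold in $\mathcal U$, represented faithfully on a Hilbert space. Omit the index in (R1). From $[Y,S^j]=jS^j$ we see that $S$ is nilpotent. Telescoping gives
$$I=\sum_{j\ge0}S^jZ(S^\dagger)^j=\sum_{j\ge0}(S^\dagger)^jZ'S^j.$$
The range of $S^jZ$ lies in the eigenspace $Y=j$. The range of $(S^\dagger)^jZ'$ lies in the eigenspace $Y=p-1-j$. Hence the space is the sum of the eigenspaces $0,\dots,p-1$.

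Since $S$ raises the eigenvalue by one, $S^\dagger$ vanishes on the first eigenspace and $S$ on the last. Together with (R1), this shows that $Z$ and $Z'$ are the projections onto these two eigenspaces. Thus $S$ maps each eigenspace but the last unitarily onto the next. It generates a unital copy of the $p\times p$ matrices, in which $S$ is the shift and $Y=\operatorname{diag}(0,\dots,p-1)$.

The two copies commute. By (R2), each remaining unknown is an array indexed by $(u,v)$, with entries in the part of $\mathcal U$ that commutes with both copies. The entries $T_{uv}$ and $P_{uv}$ are projections, and $P_{uv}=P_v$ does not depend on $u$. Solving the recursions in (R3) and (R4) gives
$$\sum_{u,v}3^{-(pu+v)}(T_{uv}-t_{uv}I)=0,\qquad \sum_vT_{uv}P_v=I\quad(0\le u<p).$$
Each $T_{uv}-t_{uv}I$ has norm $0$ or $1$. Since $\sum_{j\ge1}3^{-j}<1$, the first nonzero term of the left sum could not be cancelled. Hence $T_{uv}=t_{uv}I$, so (16) holds and the machine halts.

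Conversely, suppose the machine halts. Take matrix projections $P_v$ whose residuals in (16) tend to zero. Use the shifts, diagonal matrices and arrays just described. All nine matrices have norm at most $3p$. All relations hold exactly, except the last equation in (R4), whose residual tends to zero.

*Step 3: a program.* Give a separate name to $I$, to each unknown and its adjoint, and to each initial segment of each monomial in (R1)–(R4). The relations become rational linear equations in the names and their adjoints, together with a fixed list of products $M=M'M''$. Include $M=M\cdot I$ for every name.

For each product, consider a $4\times4$ block matrix $U$ whose first two block rows are
$$\begin{pmatrix}cM'&cM&*&0\\ c(M'')^\dagger&-cI&0&*\end{pmatrix},$$
where $c>0$ is rational. If $U$ is unitary, orthogonality of these rows gives $M=M'M''$. Conversely, suppose $M=M'M''$ for matrices of known bounded norm, and choose $c$ small enough. Square roots in the starred positions make the rows orthonormal, and they can be completed to a unitary matrix.

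Let $X$ be the direct sum of the matrices $\left(\begin{smallmatrix}0&U\\U^\dagger&0\end{smallmatrix}\right)$ over all products. It has a fixed number $m_0$ of block rows. Its prescribed shape, the agreement of repeated names, and the linear equations all take the form
$$\sum_{i,j}c_{ij}X_{ij}=c'I$$
with rational coefficients. For an arbitrary reflection $X$, let $\mathcal E(X)$ be the sum of the squared $\|\cdot\|_\tau$ norms of the residuals of these equations.

If the machine halts, Step 2 gives $\inf\mathcal E=0$. If $\inf\mathcal E=0$, a minimizing sequence solves (R1)–(R4) in some $\mathcal U$, so the machine halts.

Finally, $\mathcal E$ is a rational combination of $1$, $\operatorname{Re}\tau(X_{ij})$ and $\operatorname{Re}\tau(X_{ji}X_{kl})$. A term of the last kind is $\operatorname{Re}\tau(XKXK'^\dagger)$, where $K,K'$ are rational multiples of matrix units. With $K_\pm=(K\pm K')/2$, this equals
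$$\tau(XK_+XK_+^\dagger)-\tau(XK_-XK_-^\dagger).$$
After rational rescaling, $\mathcal E$ is a positive multiple of $t-q$, for a rational $t$ and a program of size $m_0$ and length $L_0=2m_0^4$. ∎

*Proof of Theorem 1, part 3.* Let $n_0=rm_0$, where $r$ is given by Lemma 1 for $L=L_0$. Suppose $C_\infty$ could be computed to any accuracy for $n=n_0$. By (5), so could $q_\infty$ for the programs of Lemma 4. Whenever a machine does not halt, we would eventually certify $q_\infty<t$. Running the machine in parallel would then decide the halting problem. ∎

Theorem 1 limits both converse bounds and precoder designs.

**Corollary 1.**

1. Let $\bar C\ge C_\infty$ be an upper bound that is the infimum of a sequence computable from the instance. Then $\bar C\ge C_\infty+\gamma n$ on some admissible instance.
2. For every computable function $N_{\max}(n)$, some admissible instance has $C_N\le C_\infty-\gamma n/2$ for all $N\le N_{\max}(n)$.

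*Proof.* Use the instances of Theorem 1, part 1. If the first claim failed, non-halting would be equivalent to $\bar C<R+\gamma n$. This can be certified in finite time, which is impossible for non-halting. If the second claim failed, $\max_{N\le N_{\max}(n)}C_N$ would exceed $R+\gamma n/2$ for halting machines and be at most $R$ for the others. Each $C_N$ can be computed to any accuracy by a grid search over precoders, so this would decide halting. ∎

## IV. A Low-Complexity Method

### A. Algorithm Description

The following method applies to arbitrary $H,G,d$ and $P_T>0$. It combines the generalized eigenvectors of [3], [27] with constant-power allocation, in the spirit of [28].

Put $t=P_T/d$. Compute the generalized eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ of the pair $(I+tA,\,I+tB)$. Let $\hat Q$ be $t$ times the projection onto the span of the eigenvectors with $i\le d$ and $\lambda_i>1$. This covariance is feasible for $N=1$, and its rate is
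$$\hat R=F(\hat Q)=\sum_{i=1}^d[\ln\lambda_i]_+.$$

### B. Performance Analysis

**Theorem 2.** For every channel, degraded or not, $\hat R\le C_1\le C_\infty\le\hat R+d/e$.

*Proof.* Only the last inequality needs proof. Write a feasible covariance in (2) as $Q=V\operatorname{diag}(p_i)V^\dagger$, where $p_i>0$ and $V$ has at most $Nd$ orthonormal columns. Let $\Sigma=\operatorname{diag}(1/\min\{p_i,t\})$. Monotonicity of the determinant gives
$$\ln|I+AQ|\le\sum_i\ln p_i+\ln|\Sigma+V^\dagger AV|,$$
$$\ln|I+BQ|\ge\sum_i\ln\min\{p_i,t\}+\ln|\Sigma+V^\dagger BV|.$$
Since $[\ln x]_+\le x/e$, the two sums differ by at most $\sum_ip_i/(et)\le Nd/e$.

Next, $\Sigma\succeq I/t$. Adding the same non-negative number to the numerator and denominator of a positive ratio moves it toward one. By the Courant–Fischer theorem, the $i$th generalized eigenvalue of $(\Sigma+V^\dagger AV,\ \Sigma+V^\dagger BV)$ is therefore at most $\max\{1,\lambda_{\lceil i/N\rceil}\}$. The two log-determinants thus differ by at most $N\hat R$. ∎

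An error of $d/e$ is therefore attainable in closed form. By Theorem 1, an error of a sufficiently small constant times $d$ is not attainable by any algorithm on all instances.

## V. Conclusion

The global optimality of stationary points established in [7] relies on the freedom to choose the rank of the covariance. When the number of streams is a fixed fraction of the number of antennas, the best single-use precoder is NP-hard to approximate within a small constant per antenna, even for degraded channels. With block precoding, the secrecy capacity cannot be approximated to that accuracy by any algorithm, and it is uncomputable even for one fixed array size.

These are worst-case results. Our constant $\gamma$ is very small and our $n_0$ is very large. The best constant, the smallest $n_0$, and the behavior of local methods on typical channels remain open.

## Appendix: Proof of Lemma 2

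The halting case is immediate, because $\Psi$ equals the loss on strategies. For the other case we round arbitrary projections to a strategy. Estimates of this kind appear in [21], [29].

Let $P_1,\dots,P_k$ be projections, and let $\zeta=\|I-\sum_jP_j\|_\tau$, so that $\zeta\le k$. Then
$$\sum_{j\ne i}\|P_jP_i\|_\tau^2=\tau\Bigl(P_i\Bigl(\sum_jP_j-I\Bigr)\Bigr)\le\zeta.$$
For $Y=\sum_jjP_j$, this gives $\|(Y-iI)P_i\|_\tau\le k^2\sqrt\zeta$.

Round each eigenvalue of $Y$ to a nearest element of $\{1,\dots,k\}$, and let $R_1,\dots,R_k$ be the resulting spectral projections. They sum to $I$. On the range of $I-R_i$, the eigenvalues of $Y$ differ from $i$ by at least $1/2$. Hence $\|(I-R_i)P_i\|_\tau\le2k^2\sqrt\zeta$, and the same bound holds for $\|R_iP_j\|_\tau$ when $j\ne i$. The identity
$$R_i-P_i=R_i\Bigl(I-\sum_jP_j\Bigr)+\sum_{j\ne i}R_iP_j-(I-R_i)P_i$$
now gives $\|R_i-P_i\|_\tau\le3k^3\sqrt\zeta$.

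Apply this to each question $x$, with defect $\zeta_x$. If the machine does not halt, Fact 1 and Jensen's inequality give
$$\delta_0\le\operatorname{loss}(R)\le\operatorname{loss}(P)+6k^5\sum_x\mu(x)\sqrt{\zeta_x}\le\Psi(P)+6k^5\Psi(P)^{1/4}.$$
Thus $\Psi(P)$ is bounded below by a positive constant depending only on $k$ and $\delta_0$. ∎
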